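\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill$\Box$\end{trivlist}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Accelerating steepest descent-like methods for symmetric indefinite systems by the choice of search directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steepest descent-like methods for a symmetric indefinite system with an SPD preconditioner minimize the residual along one direction from a two-dimensional Krylov subspace. If the preconditioned spectrum lies in two intervals $[a,b]\cup[c,d]$ of equal length, the known bound gives $O(\kappa\log(1/\epsilon))$ steps, where $\kappa=ad/(bc)$. We improve this order, in exact arithmetic, by changing only the rule that selects the direction. A first rule needs just an upper bound $R$ on the spectral radius and takes $O(\chi\log(1/\epsilon))$ steps from every initial guess, where $\chi=R/\min|\lambda|$. This is $O(\sqrt\kappa\log(1/\epsilon))$ if $R=\max\{|a|,d\}$ and $|b|$, $c$ are comparable. A second rule covers arbitrary $b<0<c$ in $O(\sqrt\kappa\log(\kappa/(\omega\epsilon)))$ steps, given the endpoints and a lower bound $\omega>0$ on the relative size of one eigencomponent of the initial residual. The order $\sqrt\kappa$ is that of unrestarted MINRES and is optimal. The constants are absolute but large.
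\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Preconditioned Steepest Descent (PSD) minimizes the error along a single line and then discards that line. For Symmetric Positive Definite (SPD) systems this has a familiar price: the worst-case iteration count is proportional to the condition number, whereas for conjugate gradients it is proportional to its square root.

Let now $Ax=f$ be a nonsingular symmetric indefinite system of size $n$ with an SPD preconditioner $T$. Vecharynski and Knyazev~\cite{VK} identified the counterpart of PSD for this problem. Their locally optimal schemes have the form
\begin{equation}\label{eq:it}
x^{(i+1)}=x^{(i)}+\alpha^{(i)}\bigl(s^{(i)}-\beta^{(i)}w^{(i)}\bigr),\quad w^{(i)}=Tr^{(i)},\quad s^{(i)}=TAw^{(i)},
\end{equation}
where $r^{(i)}=f-Ax^{(i)}$ and $\alpha^{(i)}$ minimizes $\|r^{(i+1)}\|_T=(r^{(i+1)},Tr^{(i+1)})^{1/2}$. We call $\beta^{(i)}$ the \emph{shift}, and let $\beta^{(i)}=\infty$ stand for the direction $w^{(i)}$. The PSDI algorithm of~\cite{VK} takes the best shift at each step, and PSDI-1D keeps the shift fixed.

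Suppose that the spectrum $\Lambda$ of $TA$ satisfies
\begin{equation}\label{eq:int}
\Lambda\subset[a,b]\cup[c,d],\qquad b<0<c,\qquad b-a=d-c .
\end{equation}
By Theorem~1 of~\cite{VK} and its corollaries, both PSDI and PSDI-1D with the shift $\beta_*=c-|b|$ obey
\begin{equation}\label{eq:old}
\|r^{(i)}\|_T\le\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^i\|r^{(0)}\|_T,\qquad \kappa=\frac{ad}{bc}.
\end{equation}
The bound for the preconditioned MINRES (PMINRES) method~\cite{PS} has $\sqrt\kappa$ in place of $\kappa$. Experiments in~\cite{VK}, supported by a heuristic argument, indicate that random shifts from $(b,c)$ speed up~\eqref{eq:it}. This raises the question of how fast~\eqref{eq:it} can converge when the shifts vary.

Work on restarted minimal residual methods concerns the greedy choice. For these methods the successive reduction factors are nondecreasing~\cite{VL}, restarting after each step has worst-case factor one on indefinite systems~\cite{He}, and the limiting behavior of the residual directions has recently been classified~\cite{CST}. On the other hand, the order $\sqrt\kappa$ is known to be attainable without momentum if the minimization is abandoned. This is achieved by Richardson's iteration with the roots of extremal polynomials~\cite{Young,Leb,dBR}, by step lengths that follow the arcsine law in the SPD case~\cite{PZ,Kal,AP}, and by sign-changing step lengths for quadratic saddle point problems~\cite{SA}. In these schemes the step lengths are prescribed, and the residual may grow. We know of no improvement on the order in~\eqref{eq:old} for the exact line search iteration~\eqref{eq:it}.

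In this paper we show that~\eqref{eq:it} itself can reach the order of PMINRES. We give two deterministic rules for the shifts, with the same work and vector storage per step as PSDI. To reduce the residual by a factor $\epsilon\le1/2$, they need the following numbers of steps.
\begin{itemize}
\item $O(\chi\log(1/\epsilon))$ for every initial guess, where $\chi=R/\min_\Lambda|\lambda|$ and $R$ is a known bound on the spectral radius of $TA$ (Theorem~\ref{thm:A}). Nothing has to be known about the gap. For $R=\max\{|a|,d\}$ and comparable $|b|$ and $c$, we have $\chi=O(\sqrt\kappa)$.
\item $O(\sqrt\kappa\log(\kappa/(\omega\epsilon)))$ for any known intervals~\eqref{eq:int} (Theorem~\ref{thm:B}). Here $\omega>0$ is a known lower bound on the relative component of the initial residual at one eigenvalue adjacent to the gap. A random perturbation of the initial guess supplies such a bound with high probability (Corollary~\ref{cor:rand}).
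\end{itemize}

The main device is to prescribe the step length and then solve a scalar quadratic equation for the shift that makes this length optimal. The prescribed lengths are a variant of the classical Chebyshev ones. The resulting steps push the residual toward an eigenvector, after which a line search along $w^{(i)}$ is very effective. This last idea is familiar from gradient methods with alignment for SPD systems~\cite{DDRT,ZM}.

Our aim is theoretical. The constants are large, exact arithmetic is assumed, and the rules are not proposed as a replacement for PMINRES.

Section~\ref{sec:vs} constructs the shifts and proves the first bound. Section~\ref{sec:gap} treats gaps in arbitrary position. The examples of Section~\ref{sec:ex} show that the schemes of~\cite{VK}, including the randomized one, can need order $\kappa$ steps, and that the order $\sqrt\kappa$ cannot be lowered. Section~\ref{sec:concl} concludes.

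\section{The PSD-like iteration with variable shifts}\label{sec:vs}

Throughout, $C$ denotes positive absolute constants, not always the same. Let $H=T^{1/2}AT^{1/2}$ and $y=T^{1/2}r$, so that $H$ is symmetric with spectrum $\Lambda$ and $\|y\|=\|r\|_T$. The \emph{mass} of a set of eigenvalues is the squared norm of the projection of $y$ onto the associated invariant subspace. We write $\av{g}=(y,g(H)y)$ and $m_k=\av{\lambda^k}$. Then $m_0=\|r\|_T^2$ and
\begin{equation}\label{eq:mom}
m_1=(w,Aw),\quad m_2=(w,As),\quad m_3=(s,As),\quad m_4=(As,TAs).
\end{equation}

Put $\mu_\beta(\lambda)=\lambda^2-\beta\lambda$. A step with a finite shift replaces $y$ by $p(H)y$, where
\[
p=1-\alpha\mu_\beta,\qquad \alpha=\av{\mu_\beta}/\av{\mu_\beta^2}.
\]
For $\beta=\infty$ we have $p=1-(m_1/m_2)\lambda$. If $y$ is an eigenvector, that is, if $m_1^2=m_0m_2$, we take this step and obtain the exact solution. We may therefore assume that this never happens, so that $\av{\mu_\beta^2}>0$. Since $\av{\mu_\beta p}=0$, the value of $m_2-\beta m_1$ \emph{after} a step with a finite shift is
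\begin{equation}\label{eq:after}
\av{\mu_\beta p^2}=-\alpha\av{\mu_\beta^2p}.
\end{equation}

Replacing $(A,f,\beta)$ by $(-A,-f,-\beta)$ leaves the iterates unchanged and reverses the sign of $m_1$. When $m_1>0$, we let $\lambda_*$ be the smallest positive eigenvalue and use the harmonic Rayleigh quotient $\gamma=m_2/m_1$; cf.~\cite{Morgan}. As $\mu_{\lambda_*}\ge0$ on $\Lambda$, we have
\begin{equation}\label{eq:harm}
\gamma\ge\lambda_* .
\end{equation}

\subsection{Fitting the shift to the step length}

Fix $J=24$ and $\eta=J^{-4}$. For an integer $N>J$, let $j_0,\dots,j_{L-1}$ be the list consisting of $2N$ copies of $N$ followed by $N,N-1,\dots,J$. Then
\begin{equation}\label{eq:list}
L\le3N,\qquad \sum_t j_t^{-2}\le\frac2N+\frac1{J-1}\le\frac16 .
\end{equation}
The product of the factors $1-z^2/j_t^2$ imitates the tail of Euler's product for the sine. Since our shifts will change from step to step, we need bounds that survive when each factor is evaluated at a slightly different point.

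\begin{lemma}\label{lem:prod}
Let $z\ge1$, $N\ge J(z+1)$, and $|z_t-z|\le1/10$ for $0\le t<L$. Put $p_t=1-z_t^2/j_t^2$ and $P_t=\prod_{u<t}p_u$. Then
\begin{enumerate}
\item[(a)] $|P_t|\le1$ for all $t$, and $|P_L|\le(1+z_{L-1}^2/J^2)^{-1}$;
\item[(b)] $(1-p_t)P_t^2\le1/J$ for all $t<L$;
\item[(c)] $\sum_{t:\,p_t<0}(1-p_t)^2P_t^2\le1/J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\ge1$ be an integer nearest to $z$, so that $k-1<z_t<k+1\le N/2$. If $j_t\ge k+1$, then $0\le p_t\le1-(k-1)^2/j_t^2$. If $j_t\le k$, then $|p_t|\le(k+1)^2/j_t^2-1$. Because $e^{-2u}\le1-u$ on $[0,1/2]$, the product of the first $2N$ factors is at most
\[
e^{-2(k-1)^2/N}\le\prod_{i>N}\bigl(1-(k-1)^2/i^2\bigr).
\]
For $J\le j\le k+1$, let $Q_j$ be the product of all $p_t$ with $j_t\ge j$. Then
\begin{align*}
|Q_j|&\le\prod_{i=k+1}^{\infty}\Bigl(1-\frac{(k-1)^2}{i^2}\Bigr)\prod_{i=j}^{k}\Bigl(\frac{(k+1)^2}{i^2}-1\Bigr)\\
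&=\frac{k!^2}{(2k-1)!}\cdot\frac{(k+1-j)!\,(2k+1)!\,(j-1)!^2}{(k+j)!\;k!^2}.
\end{align*}
We have $2k(2k+1)\le4(k+1)^2$ and
\[
\frac{(k+j)!}{(k+1-j)!}=(k+1)\prod_{i=1}^{j-1}\bigl((k+1)^2-i^2\bigr)\ge(2j-1)!\Bigl(\frac{k+1}{j}\Bigr)^{2j-1}.
\]
Together with $\binom{2j}{j}\ge4^j/(2j+1)$ and $j\ge24$, this gives
\begin{equation}\label{eq:Q}
|Q_j|\le8j\binom{2j}{j}^{-1}\Bigl(\frac{j}{k+1}\Bigr)^{2j-3}\le2^{-j}\Bigl(\frac{j}{k+1}\Bigr)^2 .
\end{equation}

If $k<J$, all factors lie in $[0,1]$, and (a) follows from $P_L\le p_{L-1}$. If $k\ge J$, then each $P_t$ is either a product of factors in $[0,1]$ or one of the $Q_j$, and $P_L=Q_J$. In this case (a) follows from~\eqref{eq:Q}.

If $p_t<0$, then $j=j_t\le k$ and $P_t=Q_{j+1}$. Thus $(1-p_t)|P_t|\le2^{-j-1}(1+1/j)^2\le2^{-j}$. This proves (c), and also (b) for such $t$.

If $j_t=N$, then (b) holds since $z_t/N\le1/J$. Finally, let $j=j_t<N$ and $p_t\ge0$. For $u<t$ we have $\frac9{11}z_t\le z_u<j+1\le j_u$, and moreover $\sum_{u<t}j_u^{-2}\ge1/(j+1)$. Hence $P_t^2\le e^{-z_t^2/j}$, and $(1-p_t)P_t^2\le j^{-1}(z_t^2/j)e^{-z_t^2/j}\le1/J$.
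\end{proof}

We now define a \emph{cycle} of steps~\eqref{eq:it}. It starts from a residual with $m_1>0$ and quotient $\gamma$, and it takes two parameters $\Delta$ and $M$ such that
\begin{equation}\label{eq:adm}
0<\Delta\le\gamma,\qquad 0\le\mu_{\gamma-\Delta}\le M\ \text{ on }\Lambda .
\end{equation}
We call $\gamma-\Delta$ the \emph{center} of the cycle, and set
\[
h=\sqrt{\gamma\Delta},\qquad N=J+\lceil\sqrt M/h\rceil,\qquad \alpha_t=(Jhj_t)^{-2}.
\]
The largest of these step lengths is $\alpha_{L-1}=\eta/(\gamma\Delta)$. We write $\gamma_t$, $m_{1,t}$ and $\av{\cdot}_t$ for the quantities after $t$ steps of the cycle.

For $t=0,\dots,L-1$, we do the following. If $\gamma_t<\gamma-\Delta/4$, the cycle ends and is called \emph{interrupted}. Otherwise, we take a step whose shift $\beta_t$ is the larger root of the quadratic
\begin{equation}\label{eq:F}
F_t(\beta)=\av{\mu_\beta}_t-\alpha_t\av{\mu_\beta^2}_t .
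\end{equation}
Its coefficients are given by the current moments~\eqref{eq:mom}, and $F_t(\beta_t)=0$ says precisely that the exact line search returns $\alpha_t$. A cycle that makes all $L$ steps is \emph{complete}. Every cycle makes at least one and at most $C(1+\sqrt M/h)$ steps.

\begin{proposition}\label{prop:cycle}
Under~\eqref{eq:adm} the cycle is well defined and $m_1$ stays positive. Let $\gamma'$ be the final quotient and $P$ the residual polynomial of the cycle. Then:
\begin{enumerate}
\item[(i)] $\gamma-\Delta/2\le\beta_t\le\gamma$ for all $t$, and $\gamma'\le\gamma$.
\item[(ii)] If $\lambda\in\Lambda\setminus(0,\gamma)$, then $|P(\lambda)|\le1$. If, in addition, the cycle is complete, then $|P(\lambda)|\le\bigl(1+\eta\,\mu_{\beta_{L-1}}(\lambda)/(\gamma\Delta)\bigr)^{-1}$.
\item[(iii)] If $0<\lambda\le\gamma-\Delta/2$, then step $t$ multiplies the component of $y$ at $\lambda$ by at least $1+\alpha_t\lambda(\gamma-\Delta/2-\lambda)$.
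\item[(iv)] $P(\lambda_*)\ge1-\eta(\gamma-\gamma')/\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $E=Jh$, $m=m_{1,0}$ and $\sigma=\mu_{\gamma-\Delta}(\lambda)$. Since $\sigma\ge0$ on $\Lambda$, each eigenvalue is negative or at least $\gamma-\Delta$. In both cases $|\lambda|\le\gamma+\sqrt\sigma$. Therefore, for $\beta\in[\gamma-\Delta,\gamma]$,
\begin{equation}\label{eq:pert}
|\mu_\beta-\sigma|\le\Delta|\lambda|\le h^2+h\sqrt\sigma .
\end{equation}
We argue by induction on $t$, assuming that $\beta_0,\dots,\beta_{t-1}$ exist and lie in $[\gamma-\Delta/2,\gamma]$. Let $p_u=1-\alpha_u\mu_{\beta_u}$ and $P_t=\prod_{u<t}p_u$.

Call an eigenvalue \emph{far} if $\sigma\ge E^2$, and \emph{near} otherwise. At a far eigenvalue, $\Delta|\lambda|\le2h\sqrt\sigma\le\sigma/12$, and so $|\sqrt{\mu_\beta}-\sqrt\sigma|\le2h=E/12$. Thus Lemma~\ref{lem:prod} applies with $z=\sqrt\sigma/E$ and $z_u=\sqrt{\mu_{\beta_u}}/E$, however the remaining shifts are chosen in $[\gamma-\Delta,\gamma]$. At a near eigenvalue, $\Delta|\lambda|\le E^2/12$, and~\eqref{eq:list} gives
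\[
\sum_{u<t}\alpha_u|\mu_{\beta_u}|\le\frac{\sigma+\Delta|\lambda|}{6E^2}\le\frac13 .
\]
Hence all $p_u$ are positive there. As $e^{2v}-1\le3v$ on $[0,1/3]$, we also get $|P_t^2-1|\le(\sigma+\Delta|\lambda|)/(2E^2)\le1$.

Let $\phi=\sigma+\Delta\lambda^2/\gamma$. We claim that, on $\Lambda$ and for $\beta\in[\gamma-\Delta,\gamma]$,
\[
\Delta|\lambda|\,|P_t^2-1|\le\phi/12,\qquad \alpha_t\mu_\beta^2P_t^2\le\phi/12,
\]
where the second inequality is for $t<L$. At a far eigenvalue these follow from parts (a) and (b) of Lemma~\ref{lem:prod}, respectively. At a near one we use $\Delta^2\lambda^2/E^2=\Delta\lambda^2/(J^2\gamma)$. The left-hand sides are then at most
\[
\frac{\sigma}{24}+\frac{\Delta^2\lambda^2}{2E^2}\le\frac{\phi}{24}
\qquad\text{and}\qquad
\frac{4(\sigma^2+\Delta^2\lambda^2)}{J^2E^2}\le\frac{4\phi}{J^2},
\]
which proves the claim. Since $\av\phi_0=2\Delta m$, it follows that
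\begin{equation}\label{eq:stab}
|m_{1,t}-m|\le m/6,\qquad \alpha_t\av{\mu_\beta^2}_t\le\Delta m/6 .
\end{equation}

Next, we show that
\begin{equation}\label{eq:mono}
\gamma-\gamma_t\ge\sum_{u<t}(\gamma_u-\beta_u)\ge0 .
\end{equation}
Each term of the sum is nonnegative, because $(\gamma_u-\beta_u)m_{1,u}=\alpha_u\av{\mu_{\beta_u}^2}_u$. By~\eqref{eq:after}, the left-hand side minus the sum equals
\[
\sum_{u<t}(\beta_u-\gamma_{u+1})=\av\Psi_0,\qquad \Psi=\sum_{u<t}\frac{\mu_{\beta_u}(1-p_u)\,p_uP_u^2}{m_{1,u+1}} .
\]
It suffices to check that $\Psi\ge0$ on $\Lambda$. A term of $\Psi$ can be negative only if $p_u<0$, in which case the eigenvalue is far. For such an eigenvalue, let $v<t$ be the first index with $p_v<1/2$. Lemma~\ref{lem:prod}(b) gives $P_v^2\le1/12$. For $u<v$ we have $(1-p_u)p_uP_u^2\ge(P_u^2-P_{u+1}^2)/3$, so the terms with $u<v$ add up to at least
\[
\frac{6}{7m}\cdot\frac{11\sigma}{12}\cdot\frac13\cdot\frac{11}{12}>\frac{\sigma}{5m}.
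\]
By Lemma~\ref{lem:prod}(c), the moduli of the negative terms add up to at most $\frac{6}{5m}\cdot\frac{13\sigma}{12}\cdot\frac1{24}<\frac{\sigma}{5m}$. This proves~\eqref{eq:mono}.

If the cycle does not end at step $t$, then $\gamma_t\ge\gamma-\Delta/4$, and~\eqref{eq:stab} yields
\[
F_t(\gamma-\Delta/2)\ge\frac\Delta4\cdot\frac{5m}6-\frac{\Delta m}6>0 .
\]
The quadratic $F_t$ is concave and $F_t(\gamma_t)<0$. Its larger root therefore lies between $\gamma-\Delta/2$ and $\gamma_t\le\gamma$. This completes the induction and proves (i), of which (iii) is a direct consequence.

Statement (ii) is Lemma~\ref{lem:prod}(a) at a far eigenvalue. At a near eigenvalue outside $(0,\gamma)$ all factors lie in $[0,1]$, and the last factor gives the stated bound. Finally, $\lambda_*\le\gamma_t\le\gamma$ implies $p_t(\lambda_*)\ge1-\eta(\gamma_t-\beta_t)/\Delta>0$. Multiplying over $t$ and using~\eqref{eq:mono}, we obtain (iv).
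\end{proof}

\subsection{The PSDI-VS algorithm}

Let $R\ge\max_\Lambda|\lambda|$. A cycle cannot start when $m_1=0$, but a single step removes this obstacle.

\begin{lemma}\label{lem:start}
If $|m_1|<m_2/(5R)$, then the step with $\beta=5R$ produces a residual with $m_1>0$ and $\gamma<5R$. It does not decrease any component at a positive eigenvalue.
\end{lemma}
\begin{proof}
We have $0<\av{\mu_\beta}<2m_2$ and $\av{\mu_\beta^2}\ge16R^2m_2$, so $0<\alpha<1/(8R^2)$. Since $\mu_\beta\le6R^2$, the factor $p$ is positive on $\Lambda$. By~\eqref{eq:after}, the new moments satisfy $m_2<5Rm_1$. The last claim holds because $\mu_\beta<0$ on $(0,R]$.
\end{proof}

The choice $\Delta=\gamma$, $M=R^2$ satisfies~\eqref{eq:adm} wherever the gap is. This leads to the following scheme with Variable Shifts.

\medskip
\noindent\textbf{Algorithm 1 (PSDI-VS).} Until convergence, perform the first of these actions that applies, and repeat.
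\begin{enumerate}
\item If $m_1^2\ge m_0m_2/128$, take a step with $\beta=\infty$.
\item If $|m_1|<m_2/(5R)$, take a step with $\beta=5R$.
\item Run one cycle with $\Delta=\gamma$ and $M=R^2$, on the negated system if $m_1<0$.
\end{enumerate}

\subsection{The convergence bound}

\begin{theorem}\label{thm:A}
Let $A$ be symmetric and nonsingular, let $T$ be SPD, and let $R\ge\max_\Lambda|\lambda|$. Put $\chi=R/\min_\Lambda|\lambda|$. For every initial guess, the residual after $i$ steps~\eqref{eq:it} of Algorithm~1 satisfies
\[
\|r^{(i)}\|_T\le2\exp\Bigl(-\frac{i}{C\chi}\Bigr)\|r^{(0)}\|_T,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
No step increases $m_0$, and action~1 multiplies it by at most $127/128$. By Lemma~\ref{lem:start} and Proposition~\ref{prop:cycle}(i), a stretch without action~1 consists of at most one action~2 followed by cycles, during which $m_1$ keeps its sign. We may take this sign to be positive. After scaling, it suffices to prove the following: consecutive cycles that all start with $1/2\le m_0\le1$ contain at most $C\chi$ steps in total.

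Let $\nu=\min_\Lambda|\lambda|$, and let $\gamma^{(k)}$ be the quotient at the start of the $k$th of these cycles. The sequence $\gamma^{(k)}$ is nonincreasing and lies in $[\nu,5R]$, so the $k$th cycle has at most $CR/\gamma^{(k)}$ steps. We must show that $\sum_k1/\gamma^{(k)}\le C/\nu$. An interrupted cycle multiplies the quotient by less than $3/4$, so such cycles contribute at most $4/\nu$. Below, $\sum'$ denotes summation over complete cycles.

Let $W_k^-$ be the mass of the negative eigenvalues at the start of cycle $k$. By Proposition~\ref{prop:cycle}(ii), it never increases. In a complete cycle $\mu_{\beta_{L-1}}\ge\nu\gamma^{(k)}/2$ at these eigenvalues. The mass is therefore multiplied by at most $(1+u)^{-2}\le1-u$, where $u=\eta\nu/(2\gamma^{(k)})\le1/2$. Telescoping gives
\[
{\sum_k}'\ \frac{W_k^-}{\gamma^{(k)}}\le\frac{2}{\eta\nu}.
\]

For $q=0,1,\dots$, let $W_{k,q}$ be the mass of $[2^q\nu,2^{q+1}\nu)$ at the start of cycle $k$. The indices $k$ with $2^q\nu\le\gamma^{(k)}/8$ form an initial segment $K_q$. For $k\in K_q$ this interval lies in $(0,\gamma^{(k)}/4)$. By Proposition~\ref{prop:cycle}(iii), its mass does not decrease in cycle $k$, and it is multiplied by at least $1+\eta2^q\nu/(2\gamma^{(k)})$ if the cycle is complete. Since no mass exceeds one,
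\[
{\sum_{k\in K_q}}'\ \frac{W_{k,q}}{\gamma^{(k)}}\le\frac{2}{\eta2^q\nu}.
\]

Action~1 does not apply at the start of cycle $k$, which means that $m_2<(\gamma^{(k)})^2m_0/128$. Hence the eigenvalues with $|\lambda|>\gamma^{(k)}/8$ have mass less than $m_0/2$, and
\[
W_k^-+\sum_{q:\,k\in K_q}W_{k,q}\ge\frac{m_0}2\ge\frac14 .
\]
Dividing by $\gamma^{(k)}$ and summing, we obtain $\sum'_k1/\gamma^{(k)}\le24/(\eta\nu)$.
\end{proof}

\subsection{PSDI-VS vs PSDI and PMINRES}

Each step forms the same vectors and the same four inner products~\eqref{eq:mom} as PSDI. It needs two matrix-vector products, two applications of $T$, and five stored vectors. After its initial evaluation, $m_0$ is updated by subtracting $\alpha(m_2-\beta m_1)$, or $m_1^2/m_2$ if $\beta=\infty$. No earlier direction is retained. Apart from $x$ and $w$, only a fixed number of scalars pass from one step to the next.

Under~\eqref{eq:int}, the choice $R=\max\{|a|,d\}$ gives
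\[
\chi\le\sqrt\kappa\,\max\{c/|b|,\ |b|/c\}.
\]
If the gap is roughly centered at the origin, Theorem~\ref{thm:A} thus replaces $\kappa$ in~\eqref{eq:old} by the PMINRES order $\sqrt\kappa$. The gain is cumulative: from a given residual, no single step can do better than that of PSDI.

\section{Gaps that are not centered at the origin}\label{sec:gap}

If $|b|$ and $c$ differ greatly, $\chi$ can be much larger than $\sqrt\kappa$. We then need longer cycles, which become available once $\gamma$ and the center are both close to $\lambda_*$. In this section we assume~\eqref{eq:int} and, negating the system if necessary, $|b|\le c$. The eigenvalue $\lambda_*$ is not assumed to be known. Let $\Pi$ be the orthogonal projector onto its eigenspace of $H$.

\begin{theorem}\label{thm:B}
Assume~\eqref{eq:int} with $|b|\le c$, and let $\|\Pi T^{1/2}r^{(0)}\|\ge\omega\|r^{(0)}\|_T$ with $0<\omega\le1$. Let $\ell\ge\log(4\kappa/\omega)$ be an integer. There is a rule for the shifts in~\eqref{eq:it}, using only $a,b,c,d,\ell$ and the moments $m_0,\dots,m_4$, that achieves
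\[
\|r^{(i)}\|_T\le e^{-\ell}\|r^{(0)}\|_T\quad\text{for some } i\le C\sqrt\kappa\,\ell,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Scale so that $\|r^{(0)}\|_T=1$, and let $\Omega=\|\Pi y\|$ for the current residual. Then $\Omega\le1$ at all times, and initially $\Omega\ge\omega\ge e^{-\ell}$. From~\eqref{eq:int} we have $\beta_*=c-|b|=d-|a|\ge0$ and
\[
d/c\le\sqrt\kappa,\qquad |a|/|b|\le\kappa,\qquad |b|\le\lambda_*-\beta_*\le|a| .
\]
All cycles below use $M=2|a|d$ and a center $\tau\in[\beta_*,\lambda_*]$. This agrees with~\eqref{eq:adm}, since $0\le\mu_\tau\le\max\{|a|(|a|+d),\,d(d-\beta_*)\}\le M$ on $\Lambda$. The rule has five phases.

\emph{Phase 1: making $m_1$ positive.} While $m_1\le-m_2/(5d)$, take steps with $\beta=\infty$. Each multiplies $\Omega$ by at least $1+c/(5d)$, so there are at most $C\sqrt\kappa\,\ell$ of them. If then $|m_1|<m_2/(5d)$, apply Lemma~\ref{lem:start} with $R=d$. Now $m_1>0$, $\gamma\le5d$ and $\Omega\ge\omega$.

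\emph{Phase 2: approaching $\lambda_*$.} Run cycles with center $\beta_*$ until at least $C_1\sqrt\kappa\,\ell$ steps have been made. By~\eqref{eq:harm}, $\Delta=\gamma-\beta_*\ge|b|$ and $h^2\ge|b|c$, so each cycle has at most $C\sqrt\kappa$ steps. We claim that, for a large enough absolute constant $C_1$, the phase ends with
\begin{equation}\label{eq:ph2}
\gamma-\beta_*\le4(\lambda_*-\beta_*).
\end{equation}
Suppose not. Since $\gamma$ does not increase from cycle to cycle, every cycle then has $\gamma-\Delta/2-\lambda_*>\Delta/4$. By Proposition~\ref{prop:cycle}(iii), $\Omega$ never decreases.

A cycle that is complete, or that has $h^2\ge M$, contains a step with $j_t\le J+1$. It therefore multiplies $\Omega$ by at least $1+\eta\lambda_*/(8\gamma)$, and the sum of $\lambda_*/\gamma$ over such cycles is at most $C\ell$. Using $\gamma\le5d$ and $\gamma/\Delta=1+\beta_*/\Delta\le c/|b|$, we find
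\[
1+\frac{\sqrt M}{h}=\frac{\gamma+\sqrt{M\gamma/\Delta}}{\gamma}\le\frac{5d+\sqrt{2\kappa}\,c}{\gamma}\le7\sqrt\kappa\,\frac{\lambda_*}{\gamma}.
\]
These cycles thus contain at most $C\sqrt\kappa\,\ell$ steps. Each remaining cycle is interrupted, has at most $C\sqrt M/h$ steps, and multiplies $h^2$ by less than $3/4$. As $h^2\ge|b|c$, the remaining cycles contain at most $C\sqrt\kappa$ steps. For large $C_1$ this is a contradiction, which proves~\eqref{eq:ph2}. In particular, $\gamma-\beta_*\le4|a|$ and $\gamma\le4\lambda_*$ from now on.

\emph{Phase 3: moving the center.} Start with $\tau=\beta_*$. While $D=\gamma-\tau$ exceeds $|b|$, perform the following round with this value of $D$. Run cycles with center $\tau$ until $\gamma-\tau\le3D/4$, but run no more than $64\ell/\eta$ of them. If $\gamma-\tau>3D/4$ still holds, increase $\tau$ by $D/4$.

We must check that $\tau\le\lambda_*$ is preserved. First we show that, as long as it has been,
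\begin{equation}\label{eq:Omega}
\Omega\ge e^{-\ell}\quad\text{between cycles.}
\end{equation}
Until~\eqref{eq:ph2} first holds at the start of a cycle, $\Omega$ does not decrease. From then on, $G=\gamma-\lambda_*+|b|$ lies in $[|b|,4|a|]$. Every cycle of Phases~2 and~3 has $\Delta\ge\gamma-\lambda_*$ and $\Delta\ge3|b|/4$, whence $G\le3\Delta$. If the cycle changes $G$ to $G'$, then by Proposition~\ref{prop:cycle}(iv) it multiplies $\Omega$ by at least $1-3\eta(G-G')/G\ge G'/G$. Telescoping gives $\Omega\ge\omega|b|/(4|a|)\ge\omega/(4\kappa)$, and~\eqref{eq:Omega} follows.

Now suppose that a round increases $\tau$ although $\lambda_*<\tau+D/4$. All its cycles were complete, since an interrupted one gives $\gamma-\tau<3D/4$. Each had $3D/4<\Delta\le D$, and so $\gamma-\Delta/2-\lambda_*>D/8\ge\Delta/8$. Each therefore multiplied $\Omega$ by at least $1+\eta\lambda_*/(8\gamma)\ge1+\eta/32$. After $64\ell/\eta$ cycles, \eqref{eq:Omega} would give $\Omega>1$, which is impossible. Thus $\tau\le\lambda_*$ throughout.

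Each round multiplies $D$ by at most $3/4$. Since $D\le4|a|$ and $h^2\ge3cD/4$, a round has at most $C\ell\sqrt{M/(cD)}$ steps. Summing over the rounds, in which $D>|b|$, gives at most $C\sqrt\kappa\,\ell$ steps. The phase ends with $\gamma-\lambda_*\le|b|$.

\emph{Phase 4: damping.} Run cycles with $\Delta=|b|$ until $8\ell/\eta$ of them have been complete. Their centers $\gamma-|b|$ lie in $[\beta_*,\lambda_*]$, and by~\eqref{eq:harm} at most four are interrupted. This takes at most $C\sqrt\kappa\,\ell$ steps.

Let $\hat y$ be the part of $y$ belonging to the eigenvalues outside $[\lambda_*,4\lambda_*]$. Since $\gamma\le2\lambda_*$, at these eigenvalues $\mu_\beta(\lambda)\ge|\lambda|\gamma$ for all $\beta\in[\gamma-|b|/2,\gamma]$. Put $g(\lambda)=1+|\lambda|/|b|$, so that $g\ge2$ on $\Lambda$. By Proposition~\ref{prop:cycle}(ii), no cycle increases a component of $\hat y$, and a complete one multiplies its modulus by at most $(1+\eta|\lambda|/|b|)^{-1}\le g(\lambda)^{-\eta}$. The phase therefore ends with $\|g(H)^{8\ell}\hat y\|\le1$.

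\emph{Phase 5: removing the cluster.} Take $4\ell$ steps with $\beta=\infty$. As $|m_1|/m_2\le1/|b|$, their factors satisfy $|p|\le g$. Hence $\|g(H)\hat y\|\le16^{-\ell}$ before each step. Compare the exact line search with the factor $1-2\lambda/(5\lambda_*)$, whose modulus is at most $3/5$ on $[\lambda_*,4\lambda_*]$ and at most $g$ elsewhere. The new norm is at most $\frac35\|y\|+16^{-\ell}$. At the end,
\[
\|y\|\le(3/5)^{4\ell}+\tfrac52\,16^{-\ell}\le e^{-\ell},
\]
as required.
\end{proof}

\subsection{Randomization of the initial guess}

As with the power method, the hypothesis on $\omega$ can be secured by a random start. Let $B=T^{1/2}A$, and let $\operatorname{cond}(B)$ be its Euclidean condition number.

\begin{corollary}\label{cor:rand}
Assume~\eqref{eq:int}, and let $0<\epsilon,\zeta<1$. Add to an arbitrary $x^{(0)}$ a vector drawn uniformly from the Euclidean ball of radius $\|r^{(0)}\|_T/\|B\|$, and apply the rule of Theorem~\ref{thm:B} with
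\[
\ell=\bigl\lceil\log\bigl(16\kappa\sqrt n\,\operatorname{cond}(B)/(\zeta\epsilon)\bigr)\bigr\rceil .
\]
With probability at least $1-\zeta$, the residual $T$-norm falls to at most $\epsilon\|r^{(0)}\|_T$ within $C\sqrt\kappa\,\ell$ steps.
\end{corollary}
\begin{proof}
Let $\|r^{(0)}\|_T=1$. The perturbation $u$ replaces $y$ by $y-Bu$, whose norm is at most $2$. A coordinate of a uniform point of the unit ball has density at most $\sqrt n$. For a unit eigenvector $v$ associated with $\lambda_*$, the variable $(v,Bu)$ thus has density at most $\sqrt n\operatorname{cond}(B)$. With probability at least $1-\zeta$, we have $|(v,y-Bu)|\ge\zeta/(2\sqrt n\operatorname{cond}(B))$. Theorem~\ref{thm:B} then applies with $\omega=\zeta/(4\sqrt n\operatorname{cond}(B))$ and gives a residual norm of at most $2e^{-\ell}\le\epsilon$.
\end{proof}

\section{Examples}\label{sec:ex}

We give two analytic examples. In both, $T=I$ and the hypothesis of Theorem~\ref{thm:B} holds with $\omega=1/2$.

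\paragraph{Example 1}
The first example separates the new rules from those of~\cite{VK}. Let
\[
A=\operatorname{diag}(-1,-\delta,\delta,1),\qquad r^{(0)}=(\delta,1,1,\delta)^{\mathsf T},\qquad\kappa=\delta^{-2}.
\]
By Theorem~\ref{thm:A}, PSDI-VS with $R=1$ halves this residual in $O(\sqrt\kappa)$ steps.

\begin{proposition}
There is an absolute constant $c_0>0$ with the following property for all small $\delta$. If the shifts in~\eqref{eq:it} are independent random variables in $(-\delta,\delta)$ with mean zero, then with probability at least $1/2$ we have $\|r^{(i)}\|\ge\|r^{(0)}\|/2$ for all $i\le c_0\kappa$. For PSDI, and for PSDI-1D with $\beta_*=0$, this holds with certainty.
\end{proposition}
\begin{proof}
Let $W_\lambda$ be the mass at $\lambda$, write the shift as $\delta\xi$, and put
\[
u=\log\frac{\delta^2(W_\delta+W_{-\delta})}{W_1+W_{-1}},\qquad v=\frac1{2\delta}\log\frac{W_\delta}{W_{-\delta}},\qquad\vartheta=\frac{W_1-W_{-1}}{W_1+W_{-1}}.
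\]
Initially $u=v=0$. Suppose that $u^2+v^2\le1$, and let $K$ denote various quantities that are bounded by an absolute constant and do not depend on the current $\xi$. The step length is
\[
\alpha=\frac{1-\delta\xi\vartheta+e^u(1-\xi\tanh(\delta v))}{1-2\delta\xi\vartheta+O(\delta^2)}=1+e^u+\delta\xi K+O(\delta^2).
\]
Consequently, $p(\pm1)=-e^u(1+\delta\xi K+O(\delta^2))$ and $p(\pm\delta)=1-\alpha\delta^2(1\mp\xi)$. The new values of $u$ and $v$ are
\[
u'=-u+\delta\xi K+O(\delta^2),\qquad v'=v+\delta\xi K+O(\delta^2).
\]
Since $\xi$ has mean zero, the conditional expectation of $u'^2+v'^2$ is at most $u^2+v^2+C\delta^2$. Stop the process when it leaves the unit disk. By Markov's inequality, this happens within $i$ steps with probability at most $Ci\delta^2$. Until then, each step multiplies $W_\delta+W_{-\delta}$ by at least $1-C\delta^2$. The first claim follows for small $c_0$.

The zero shift is a deterministic special case. It preserves $m_1=m_3=0$, and for such residuals it is the shift that PSDI selects.
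\end{proof}

\paragraph{Example 2}
The second example is the classical worst case for Krylov methods (cf.~\cite{Green}), adjusted to keep $\omega$ large. Take any intervals~\eqref{eq:int} with $|b|\le c$ and $\kappa>1$, and fix $i\ge1$. Let $t_0,\dots,t_i$ be the extreme points of the Chebyshev polynomial of degree $i$ on $[|b|c,|a|d]$. Let $l_k$ be the values at zero of the Lagrange basis polynomials for these nodes. The $l_k$ alternate in sign, so interpolating the Chebyshev polynomial gives
\[
S=\sum_k|l_k|=\cosh\Bigl(i\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Bigr).
\]
Each $t_k$ has one preimage under $\mu_{\beta_*}$ in each of the two intervals. Take these preimages as the eigenvalues of $A$. Divide the mass $|l_k|/(2S)$ between the two preimages of $t_k$ so that their weighted mean is zero, and add the mass $1/2$ at $c$.

A polynomial $p$ of degree at most $2i$ with $p(0)=1$ can be written as $U(\mu_{\beta_*})+\lambda V(\mu_{\beta_*})$, where $\deg U\le i$ and $\sum_kl_kU(t_k)=U(0)=1$. By the Jensen and Cauchy--Schwarz inequalities,
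\[
\av{p^2}\ge\frac1{2S}\sum_k|l_k|\,U(t_k)^2\ge\frac1{2S^2}.
\]
Hence any $i$ steps of~\eqref{eq:it}, or $2i$ steps of PMINRES, leave a relative residual of at least $2^{-1/2}\bigl((\sqrt\kappa-1)/(\sqrt\kappa+1)\bigr)^i$. For $\kappa\ge4$, the step count of Theorem~\ref{thm:B} is therefore optimal up to the constant. Taking symmetric intervals shows the same for Theorem~\ref{thm:A}.

\section{Conclusions}\label{sec:concl}

The order $\kappa$ in the known bound for PSD-like methods comes from the choice of directions. With suitably varied shifts, the same exact line search iteration attains the optimal order $\sqrt\kappa$. We have proved this for every initial guess when $|b|$ and $c$ are comparable. For an arbitrary gap, the bound depends logarithmically on $\kappa$ and on one eigencomponent of the initial residual. We have not determined whether the latter dependence can be removed, nor whether a simpler rule achieves the same order with constants of practical size.

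\end{document}
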